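\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Flow Finds Minimal Adversarial Perturbations\\ in Sub-Gaussian ReLU Networks of Arbitrary Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ReLU networks whose weights are i.i.d., centered and sub-Gaussian within each layer. The weight law may be asymmetric or discrete, the widths need not be related to one another, and the depth may be a small power of the smallest width. We prove that as the smallest width grows, gradient flow, gradient descent and a single gradient step all cross the decision boundary along a path that is only $1+o(1)$ times longer than the shortest one. The distance from an example $x\in\reals^d$ to the boundary is asymptotically distributed as $\kappa|G|\frac{\|x\|}{\sqrt d}$, where $G$ is a standard Gaussian and $\kappa$ is explicit. For laws with a bounded density this holds for any fixed $x\ne0$. For general laws it holds when no coordinate of $x$ is dominant.
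\end{abstract}

\section{Introduction}

Szegedy et al.~\cite{szegedy} discovered that a tiny change of the input can alter the prediction of a neural network, and Goodfellow et al.~\cite{goodfellow} suggested that the cause is local linearity. Random networks are a basic test case for such explanations. Daniely and Schacham~\cite{DS} proved that in a ReLU network with Gaussian weights, constant depth and rapidly decreasing widths, gradient flow of length $\tilde O(\|x\|/\sqrt d)$ changes the sign of the output. They conjectured that the widths need not decrease.

Later work relaxed the assumption on the widths considerably, but it continued to rely on hidden weights that are Gaussian, or at least rotation invariant. Uniform initialization, binary weights and randomly pruned weights have no such invariance.

We show that the phenomenon is universal. It occurs for all centered sub-Gaussian weights, for all sequences of large widths, and up to depth polynomial in the smallest width. When the weight law has atoms, we need a mild condition on the example. In this generality we find the limit law of the distance to the nearest adversarial example, and we show that gradient methods attain this distance up to a factor of $1+o(1)$. The special case of Gaussian weights and constant depth proves the conjecture of~\cite{DS} for gradient flow, with no relation between the widths.

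\subsection{Related Work}

Write $L$ for the number of hidden layers, and $m$ and $n_{\max}$ for the smallest and largest widths, counting the input layer. Bubeck et al.~\cite{BCGT} treated one hidden layer of subexponential width and showed that a single gradient step suffices.

Bartlett, Bubeck and Cherapanamjeri~\cite{BBC} is the work closest to ours. For Gaussian weights and $m\ge (CL\log n_{\max})^{CL}$, they show that the gradient is almost constant near $x$, and they obtain a perturbation of size $C^L\|x\|/\sqrt d$. Their condition excludes very wide layers and forces $L=O(\log m/\log\log m)$. They also show that at depth polynomial in $d$ the network can be nearly constant, so some bound on the depth is necessary. They ask what happens at intermediate depths and at very large widths.

Montanari and Wu~\cite{MW} allow arbitrary diverging widths, for Gaussian weights and constant depth. They also allow general activations, which we do not. Their proof follows the network along one direction, that of the initial gradient. It therefore concerns a single step, and it controls neither gradient flow nor perturbations in other directions. It is based on Gaussian conditioning, a tool that can fail completely for other laws.

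\begin{example}
Let $\xi$ be the weight vector of a neuron and let $a$ be its input. If $\xi$ is Gaussian, then given $\ip{\xi}{a}$, the component of $\xi$ orthogonal to $a$ is still a fresh Gaussian. If $\xi$ is uniform in $\{\pm1\}^n$ and $a$ is generic, then $\ip{\xi}{a}$ determines $\xi$. Conditioning on the forward pass then leaves no randomness at all.
\end{example}

De Palma et al.~\cite{DKL} bound the distance to the boundary from below, up to logarithmic factors, at infinite width. Daniely~\cite{D25} and Daniely and Mehalel~\cite{DM} study convolutional networks, using rotation invariance and Gaussian weights respectively.

We use several ideas from this literature. The reduction to stability of the gradient is from~\cite{BCGT,BBC}. The layer-by-layer expansion of the change in the gradient, and the use of nets in the narrowest preceding layer, are from~\cite{BBC}. Chaining over activation patterns was used in~\cite{GSTV,DFGSV} to bound Lipschitz constants of Gaussian networks. The Fourier approach to small ball probabilities is classical in Littlewood--Offord theory (see~\cite{RV}). Our main new ingredients are a bound on the effect of many layers that needs no symmetry of the weights (lemma~\ref{lem:many}), and a covering bound for activation patterns that is free of $n_{\max}$, even for discrete weights (lemmas~\ref{lem:smooth} and~\ref{lem:cover}).

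\section{Preliminaries}

\paragraph{Neural Networks}
A network has widths $n_0=d,n_1,\ldots,n_L$ and $n_{L+1}=1$, where $L\ge1$, and matrices $W_l\in\reals^{n_l\times n_{l-1}}$. With $\sigma$ denoting the coordinate-wise ReLU, put
\[
\phi_0(x)=x,\qquad \phi_l(x)=\sigma(W_l\phi_{l-1}(x)),\qquad h(x)=W_{L+1}\phi_L(x).
\]
Let $m_l=\min(n_0,\ldots,n_l)$ and $m=m_L$. The {\em pattern} $D_l(x)$ is the diagonal $0/1$ matrix that marks the positive coordinates of $W_l\phi_{l-1}(x)$. Put
\[
J_l(x)=D_l(x)W_l\cdots D_1(x)W_1,\qquad g(x)=(W_{L+1}J_L(x))^\top ,
\]
with $J_0(x)$ the identity. The patterns divide $\reals^d$ into finitely many convex cells, on which $\phi_l(x)=J_l(x)x$ is linear. In particular $\nabla h=g$ almost everywhere.

Given an example $x_0\neq0$, let $y=1$ if $h(x_0)\ge0$ and $y=-1$ otherwise. A point $x$ is {\em adversarial} if $yh(x)<0$. We denote by $\rho$ the distance from $x_0$ to the set of adversarial points.

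\paragraph{Random Weights}
A {\em $K$-variable} is a random variable $Y$ with mean $0$, variance $1$ and $\E e^{Y^2/K^2}\le2$. A {\em $K$-vector} has i.i.d.\ $K$-variables as coordinates. The weights are {\em $K$-random} if the matrices are independent and each $W_l$ is a fixed positive multiple of a matrix $\Xi_l$ of i.i.d.\ $K$-variables. The law may depend on the layer and on the dimensions. Gaussian, uniform and $\pm1$ weights have $K=O(1)$. Keeping each weight independently with probability $\pi$ multiplies $K$ by at most $1/\sqrt\pi$.

The example enters our results through two numbers. Let $X=\ip{\xi}{x_0}/\|x_0\|$, where $\xi$ is a row of $\Xi_1$, and define
\[
\tau=\Pr\left(|X|\le m^{-1/4}\right),\qquad \kappa=\sqrt{\E[X^2\mid X>0]} .
\]
Thus $\tau$ is the chance that a neuron in the first layer is almost at its kink. If the law is symmetric and has no atoms, then $\kappa=1$.

\paragraph{Gradient flow}
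Let $\partial h(x)$ be the convex hull of the values that $g$ takes in every neighborhood of $x$. It contains $g(x)$ and the Clarke subdifferential. A {\em descent path} is a unit speed curve $\gamma$ with $\gamma(0)=x_0$ such that, for almost every $s$, we have $\gamma'(s)=-yv/\|v\|$ for some $s'\le s$ and some non-zero $v\in\partial h(\gamma(s'))$. Parametrized by length, any solution of the gradient flow $\dot x\in-y\,\partial h(x)$ is a descent path. So is the polygonal line traced by gradient descent with any step sizes, and so is the ray of a single gradient step.

\paragraph{Convention}
The letters $c,C$ denote positive absolute constants that may change from line to line. The letter $G$ denotes a standard Gaussian variable or vector, independent of the weights. We write $a=(1\pm\eps)b$ for $|a-b|\le\eps b$.

\section{Results}

\subsection{Result for Adversarial Perturbations}

A single parameter $\Lambda\ge2$ controls the depth, the accuracy and the confidence. Our assumption is
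\begin{equation}\label{eq:ass}
K\le\Lambda,\qquad L\le \Lambda,\qquad m\ge\Lambda^{C_0},\qquad \tau\le\Lambda^{-C_0}.
\end{equation}
It places no upper bound on any width.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let the weights be $K$-random, fix $x_0\ne0$, and assume~\eqref{eq:ass}.
\begin{enumerate}
\item W.p.\ at least $1-e^{-\Lambda}$, the distance $\rho$ is finite, and on every descent path the point $\gamma(s)$ is adversarial whenever
\[
\left(1+\frac1\Lambda\right)\rho<s\le2\rho+\Lambda\frac{\|x_0\|}{\sqrt d}.
\]
Gradient flow reaches all these lengths in finite time.
\item The normalized distance $\bar\rho=\frac{\sqrt d\,\rho}{\kappa\|x_0\|}$ satisfies, for all $s\ge0$,
\[
\left|\Pr(\bar\rho\le s)-\Pr(|G|\le s)\right|\le\frac1\Lambda,\qquad \Pr(\bar\rho>s)\le2e^{-cs^2/K^2}+e^{-\Lambda}.
\]
\end{enumerate}
\end{theorem}

For a fixed weight law the condition on $\tau$ is easy to verify.

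\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ with the following property. Fix a centered sub-Gaussian weight law of positive variance and let $m\to\infty$, the widths being otherwise arbitrary. Let $x_0\ne0$ and assume one of the following:
\begin{enumerate}
\item[(a)] the law has no atoms and $L=O(1)$;
\item[(b)] the law has a bounded density and $L\le m^c$;
\item[(c)] $\|x_0\|_\infty=o(\|x_0\|)$ and $L\le\min\left(m,\|x_0\|/\|x_0\|_\infty\right)^c$.
\end{enumerate}
Then $\kappa=\Theta(1)$, $\bar\rho$ converges in distribution to $|G|$, and w.p.\ $1-o(1)$ every descent path becomes adversarial after length $(1+o(1))\rho$.
\end{corollary}

Case (a) contains the main theorem of~\cite{DS} and its conjectured extension to general widths. The hidden widths must diverge for this to hold: a Gaussian layer of bounded width is entirely off near $x_0$ with probability bounded away from zero, and then the flow does not move. In cases (a) and (b) the estimates are uniform in $x_0$. By Markov's inequality, for any distribution on non-zero inputs, the attack succeeds on a $1-o(1)$ fraction of the examples in a $1-o(1)$ fraction of the networks.

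\subsection{Result for the Gradient}

Theorem~\ref{thm:main} follows from a uniform statement about the gradient.

\begin{theorem}\label{thm:stable}
There is an absolute constant $C_0$ such that, for $K$-random weights and $x_0\ne0$ satisfying~\eqref{eq:ass}, the following holds w.p.\ at least $1-e^{-\Lambda}$. The vector $g_0=g(x_0)$ is non-zero, and
\[
\|v-g_0\|\le\frac{\|g_0\|}{\Lambda}\qquad\text{whenever } \|x-x_0\|<\Lambda\frac{\|x_0\|}{\sqrt d}\text{ and } v\in\partial h(x).
\]
\end{theorem}

Few neurons change their state in this ball, but the adversary can influence which ones do. A union bound over all patterns would cost a factor of $\log n_{\max}$. We instead cover the patterns at each Hamming scale separately, and chain over the scales. At a given scale there are two possibilities. If the layers since the last narrow one are few and small, the patterns can be counted. Otherwise, these layers smooth the distribution of the inputs to the neurons down to the given scale, even when the weights are discrete, and a net argument applies.

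\section{Proofs}

\subsection{Preliminaries and Notation}

Replacing $\Lambda$ by a fixed power of itself strengthens the conclusions and only changes $C_0$. So we assume that $\Lambda$ exceeds a large absolute constant. We write
\[
a\preceq b\quad\text{if}\quad a\le\Lambda^Cb\ \text{ for an absolute constant $C$ that does not depend on $C_0$.}
\]
Put $\theta=(\tau+m^{-1/4})^{1/2}$. As $C_0$ is chosen last, we may assume that $\theta$ and $1/m$ are smaller than any fixed power of $1/\Lambda$. An event is {\em negligible} if its probability is $\preceq e^{-\Lambda^2}$. A union of $\preceq1$ negligible events is negligible, and has probability at most $e^{-\Lambda}$.

For a bounded set $S\subset\reals^n$ and $p\ge1$ let
\[
r(S)=\sup_{v\in S}\|v\|,\qquad w(S)=\E_G\sup_{v\in S}|\ip Gv|,\qquad \Gamma_p(S)=w(S)+\sqrt p\,r(S).
\]
Note that $r(S)\le2w(S)$. For $I\subset[n]$, $P_I$ is the projection on the coordinates in $I$. Let $\psi(\eps)=\sqrt{\eps\ln(e/\eps)}$, which is increasing on $[0,1]$, and let $\psi_I=\psi(|I|/n)$. An {\em $\eps$-cover} of a family of $n\times n$ patterns is a set of patterns such that each member of the family differs from one of them in at most $\eps n$ places. Finally, $Q(Y,\delta)=\sup_z\Pr(|Y-z|\le\delta)$.

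We use the following standard facts. See~\cite{petrov} for (F3) and (F4), and~\cite{vershynin} for the rest.
\begin{enumerate}
\item[(F1)] If $\xi$ is a $K$-vector and $\|a\|=1$, then $\ip\xi a$ is a $K_1$-variable, where $K_1=CK$. For a matrix $M\neq0$, convexity then gives $\E\exp\left(\|M^\top\xi\|^2/(K_1\|M\|_F)^2\right)\le2$. Also (Hanson--Wright),
$\Pr\left(\left|\|M^\top\xi\|-\|M\|_F\right|>s\right)\le2\exp\left(-cs^2/(K^4\|M\|^2)\right)$.
\item[(F2)] (Bernstein) If $\E e^{|Y|/b}\le2$, the average of $n$ independent copies of $Y$ deviates from $\E Y$ by more than $s$ w.p.\ at most $2\exp(-cn\min(s^2/b^2,s/b))$.
\item[(F3)] (Berry--Esseen) For $\xi,a$ as in (F1), the distribution functions of $\ip\xi a$ and $G$ differ by at most $CK^3\|a\|_\infty$.
\item[(F4)] (Esseen) $Q(Y,\delta)\le C\delta\int_{|s|\le1/\delta}|\E e^{isY}|\,ds$.
\item[(F5)] (Gaussian concentration) $w(S_1\cup\dots\cup S_N)\le\max_iw(S_i)+\sqrt{2\ln N}\max_ir(S_i)$.
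\item[(F6)] (Sudakov--Fernique) If $0\in S$, $F$ is $1$-Lipschitz and $F(0)=0$, then $w(F(S))\le2w(S)$.
\item[(F7)] (Sauer--Shelah, Dudley) Let $M$ be an $n\times k$ matrix. As $u$ ranges over $\reals^k$, the positive coordinates of $Mu$ form at most $(n+1)^k$ patterns. For $\eps\le1/2$ these patterns have an $\eps$-cover of size at most $\eps^{-Ck}$.
\end{enumerate}

\begin{theorem}[Majorizing measures, chapter 2 in~\cite{talagrand}]
For every bounded $S\subset\reals^n$ there are sets $S_j\subset S$ with $|S_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,S_j)\le Cw(S)$ for all $v\in S$.
\end{theorem}

Given $p\ge1$, put $p_k=2^kp$. Start at $j=\lfloor\log_2p\rfloor$ and take differences of successive nearest points. This gives sets $T_0\subset S,T_1,T_2,\ldots$ with $|T_k|\le e^{2p_k}$, such that every $v\in S$ can be written as $v=\sum_{k\ge0}v_k$ with $v_k\in T_k$ and
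\begin{equation}\label{eq:chain}
\sum_{k\ge1}\sqrt{p_k}\|v_k\|\le Cw(S),\qquad\sum_{k\ge0}\sqrt{p_k}\|v_k\|\le C\Gamma_p(S).
\end{equation}
We call $(T_k)$ a {\em $p$-chain} for $S$. Zero vectors in a chain are ignored. By a union bound, any unit vectors $u_{k,v}$ indexed by $k\ge0$ and $v\in T_k$ satisfy
\begin{equation}\label{eq:gmax}
\E\sup_{k,v}\frac{|\ip G{u_{k,v}}|}{\sqrt{p_k}}\le C.
\end{equation}

If $Y$ is a $K_1$-variable, H\"older's inequality gives $\E\sigma(Y)=\frac12\E|Y|\ge\frac12(\E Y^4)^{-1/2}\ge c/K^2$. By the Paley--Zygmund and Chebyshev inequalities,
\begin{equation}\label{eq:mass}
\Pr(\lambda\le Y\le1/\lambda)\ge\lambda,\qquad\text{where }\lambda=c/K^4 .
\end{equation}
In particular $\lambda^3\le\E\sigma(X)^2\le 1$ and $\lambda^3\le\kappa^2\le1/\lambda$.

Our statements are invariant under positive rescaling of $x_0$ and of the matrices. We therefore take $\|x_0\|=1$ and $W_l=s_l\Xi_l/\sqrt{n_l}$, where $s_1=(\E\sigma(X)^2)^{-1/2}$, $s_2=\dots=s_L=\sqrt2$ and $s_{L+1}=1$. Note that $1\le s_l\preceq1$. We put
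\[
A_l=D_l(x_0)W_l,\qquad B_{j,l}=A_lA_{l-1}\cdots A_{j+1},
\]
with $B_{l,l}$ the identity.

\subsection{Proof of Theorem \ref{thm:stable}}

We first bound the effect of one matrix on a set, uniformly over subsets of the neurons.

\begin{lemma}\label{lem:one}
Let $W=W_l$ and $n=n_l$, where $1\le l\le L+1$, and let $p\ge1$.
\begin{enumerate}
\item For a fixed $v$, w.p.\ at least $1-e^{-p}$, all $I\subset[n]$ satisfy $\|P_IWv\|\preceq\|v\|(\psi_I+\sqrt{p/n})$.
\item For a fixed bounded $S$, w.p.\ at least $1-2e^{-p}$, all $I\subset[n]$ satisfy
\[
r(P_IWS)\preceq\Gamma_p(S)\left(\frac{\psi_I}{\sqrt p}+\frac1{\sqrt n}\right),\qquad w(P_IWS)\preceq\Gamma_p(S)\psi_I .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|v\|=1$ and $|I|=k\ge1$. By (F1) and Markov's inequality, $\|P_I\Xi_lv\|^2$ exceeds $K_1^2(p+3n\psi_I^2)$ w.p.\ at most $2^ke^{-p}(en/k)^{-3k}$. There are at most $(en/k)^k$ such sets, and $\sum_{k\ge1}(2/e^2)^k<1$. This proves part 1.

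For part 2, take a $p$-chain for $S$ and apply part 1, with $3p_k$ in place of $p$, to each $v\in T_k$. The failure probability is at most $\sum_ke^{-p_k}\le2e^{-p}$. We get
\[
\frac{\|P_IWv\|}{\sqrt{p_k}\|v\|}\preceq\frac{\psi_I}{\sqrt{p_k}}+\frac1{\sqrt n}\qquad\text{for all } I,\ k\text{ and }v\in T_k,
\]
and~\eqref{eq:chain} gives the bound on $r$. Now fix $I$, and let $u_{k,v}$ be the direction of $P_IWv$, which is supported on $I$. Then
\[
\frac{|\ip G{P_IWv}|}{\sqrt{p_k}\|v\|}\preceq\psi_I\frac{|\ip G{u_{k,v}}|}{\sqrt{p_k}}+\frac{\|P_IG\|}{\sqrt n}.
\]
By~\eqref{eq:gmax}, the supremum of the right side over $k,v$ has expectation at most $C\psi_I$. Using~\eqref{eq:chain} again gives the bound on $w$.
\end{proof}

\paragraph{The network at $x_0$}
Call a vector $a$ {\em spread} if $a\ne0$ and $\|a\|_\infty\le m^{-1/4}\|a\|$. The next lemma takes the place of symmetry.

\begin{lemma}\label{lem:iso}
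Let $2\le l\le L$. Condition on $W_1,\ldots,W_{l-1}$, and assume that $\phi_{l-1}(x_0)$ is spread. For any fixed matrix or vector $M$, w.p.\ at least $1-\exp(-3n_l/\Lambda^{13})$ we have $\|A_lM\|_F=(1\pm\Lambda^{-3})\|M\|_F$.
\end{lemma}
\begin{proof}
Let $a$ be the direction of $\phi_{l-1}(x_0)$ and let $\xi$ be a row of $\Xi_l$. We claim that every unit vector $v$ satisfies
\begin{equation}\label{eq:half}
\left|\E\left[1_{\ip\xi a>0}\ip\xi v^2\right]-\tfrac12\right|\preceq m^{-1/32}.
\end{equation}
Fix a smooth $f:\reals\to[0,1]$ with $f(s)+f(-s)=1$ and $f=1$ on $[1,\infty)$. Let $\eta=m^{-1/16}$ and $F(z)=f(\ip za/\eta)\ip zv^2$. By the symmetry of $G$, $\E F(G)=1/2$. Moreover,
\[
|\partial_j^3F(z)|\le C\eta^{-3}\left(1+\ip zv^2\right)\left(|a_j|^3+a_j^2|v_j|+|a_j|v_j^2\right),
\]
and the last factor sums over $j$ to at most $3\|a\|_\infty$. Replace the coordinates of $\xi$ by Gaussians one at a time, expanding $F$ to second order at each step (Lindeberg's method). The first two moments match and the absolute moments of order at most five are $\preceq1$. Hence $|\E F(\xi)-1/2|\preceq\eta^{-3}m^{-1/4}=m^{-1/16}$. By Cauchy--Schwarz and (F3), replacing $f(\ip\xi a/\eta)$ by the indicator changes the expectation by $\preceq\Pr(|\ip\xi a|\le\eta)^{1/2}\preceq m^{-1/32}$. This proves~\eqref{eq:half}.

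Now let $\|M\|_F=1$. Then $\|A_lM\|_F^2$ is the average of $n_l$ independent copies of $2\cdot1_{\ip\xi a>0}\|M^\top\xi\|^2$. By~\eqref{eq:half}, applied to the columns of $M$, its mean is $1\pm\Lambda^{-4}$. By (F1) and (F2), it deviates from the mean by more than $\Lambda^{-4}$ w.p.\ at most $2\exp(-cn_l/\Lambda^{12})\le\exp(-3n_l/\Lambda^{13})$.
\end{proof}

\begin{lemma}\label{lem:forward}
Outside a negligible event, the following hold for all $1\le j\le l\le L$.
\begin{enumerate}
\item $\phi_l(x_0)$ is spread and has norm $1\pm2\Lambda^{-2}$.
\item $\|B_{0,l}\|_F=(1\pm2\Lambda^{-2})\sqrt d/\kappa$ and $\|B_{j,l}\|_F\le2\sqrt{n_j}$.
\item The fraction of coordinates of $W_l\phi_{l-1}(x_0)$ with modulus at most $m^{-1/4}/\sqrt{n_l}$ is $\preceq\theta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We expose the layers in order. The number $\|\phi_1(x_0)\|^2$ is an average of $n_1$ copies of $s_1^2\sigma(X)^2$, whose mean is $1$. The number $\|A_1\|_F^2/d$ is an average of $n_1$ copies of $s_1^21_{X>0}\|\xi\|^2/d$. Since $\operatorname{Var}(\|\xi\|^2/d)\preceq1/d$, its mean differs from $s_1^2\Pr(X>0)=\kappa^{-2}$ by $\preceq d^{-1/2}$. By (F2), outside a negligible event, $\|\phi_1(x_0)\|=1\pm\Lambda^{-3}$ and $\|A_1\|_F=(1\pm\Lambda^{-3})\sqrt d/\kappa$. For $l\ge2$, apply lemma~\ref{lem:iso} to $\phi_{l-1}(x_0)$ and to each $B_{j,l-1}$. As $L\le\Lambda$, the accumulated factor is $1\pm2\Lambda^{-2}$.

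By (F1) and a union bound, outside a negligible event $\|\phi_l(x_0)\|_\infty\preceq\sqrt{\ln(n_l)/n_l}\le Cm^{-1/3}$. So $\phi_l(x_0)$ is spread, and we can continue to the next layer.

Finally, given the earlier layers, the coordinates in part 3 are independent. Each is small w.p.\ at most $\tau$ if $l=1$, and w.p.\ $\preceq m^{-1/4}$ if $l\ge2$, by (F3). By Hoeffding's inequality, the fraction exceeds this probability by more than $m^{-1/4}$ w.p.\ at most $e^{-2\sqrt m}$.
\end{proof}

Iterating lemma~\ref{lem:one} would lose a factor that is exponential in the depth. The next lemma avoids this loss.

\begin{lemma}\label{lem:many}
Let $1\le j\le l\le L$, and let $S\subset\reals^{n_j}$ be a bounded set determined by $W_1,\ldots,W_j$. Outside a negligible event:
\begin{enumerate}
\item $w(B_{j,l}S)\preceq w(S)$;
\item if $j<L$, then $r(A_{j+1}S)\le(1+\Lambda^{-3})r(S)+\Lambda^Cw(S)/\sqrt{n_{j+1}}$.
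\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $W_1,\ldots,W_j$. It suffices to bound the probability that the claim fails while the conclusion of lemma~\ref{lem:forward} holds. So, exposing the layers in order, we may stop as soon as some $\phi_i(x_0)$ is not spread.

For part 1, take a $p$-chain for $S$ with $p=\Lambda^2$. Let $i(k)$ be the first $i\in\{j+1,\ldots,l\}$ with $n_i<\Lambda^{13}p_k$, and let $i(k)=l+1$ if there is none. For each $v\in T_k$, apply lemma~\ref{lem:iso} to $B_{j,i-1}v$ at every layer $j<i<i(k)$. If $i(k)\le l$, apply also lemma~\ref{lem:one}(1) at layer $i(k)$, with parameter $3p_k$. Each application fails w.p.\ at most $e^{-3p_k}$, so the total failure probability is at most $2Le^{-p}$. We obtain
\[
\|B_{j,i(k)-1}v\|\le2\|v\|,\qquad\text{and}\qquad \|B_{j,i(k)}v\|\preceq\|v\|\sqrt{p_k/n_{i(k)}}\quad\text{if } i(k)\le l.
\]
Let $u_{k,v}$ be the direction of $B_{j,l}v$. Use the first bound when $i(k)=l+1$, and the second with Cauchy--Schwarz otherwise. In both cases
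\[
\frac{|\ip G{B_{j,l}v}|}{\sqrt{p_k}\|v\|}\preceq\frac{|\ip G{u_{k,v}}|}{\sqrt{p_k}}+\sum_{i=j+1}^l\frac{\|B_{i,l}^\top G\|}{\sqrt{n_i}} .
\]
We have $\E_G\|B_{i,l}^\top G\|\le\|B_{i,l}\|_F\le2\sqrt{n_i}$. So by~\eqref{eq:gmax}, the supremum of the right side has expectation at most $C+2L$. By~\eqref{eq:chain}, $w(B_{j,l}S)\preceq\Gamma_p(S)\preceq w(S)$.

For part 2, take a $p$-chain with $p=n_{j+1}/\Lambda^{13}$. Except w.p.\ $2e^{-p}$, lemma~\ref{lem:iso} gives $\|A_{j+1}v\|\le(1+\Lambda^{-3})r(S)$ for all $v\in T_0$, and lemma~\ref{lem:one}(1) gives $\|A_{j+1}v\|\preceq\|v\|\sqrt{p_k/n_{j+1}}$ for all $k\ge1$ and $v\in T_k$. Sum these bounds using~\eqref{eq:chain}.
\end{proof}

\paragraph{Covering the patterns}
For discrete weights, (F3) gives anti-concentration only down to the scale $n^{-1/2}$, where $n$ is the width of the preceding layer. We show that gains of this kind multiply across layers.

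\begin{lemma}\label{lem:smooth}
There is a number $1\le\beta\preceq1$ with the following property. Let $n\ge m$, $0<\delta\le1$ and $\delta'\ge\max(\delta n^{-1/4},n^{-4})$. Let $Z\in\reals^n$ be a $K_1$-vector with $Q(Z_1,\delta)\le\beta\delta$, and let $\xi$ be an independent $K$-vector. Then, w.p.\ at least $1-\exp(-n/\Lambda^C)$ over $Z$, we have $\sigma(Z)\ne0$ and, conditionally on $Z$,
\[
Q\left(\frac{\ip\xi{\sigma(Z)}}{\|\sigma(Z)\|},\,\delta'\right)\le\beta\delta' .
\]
\end{lemma}
\begin{proof}
By (F2) and~\eqref{eq:mass}, except w.p.\ $\exp(-n/\Lambda^C)$, we have $\|\sigma(Z)\|\le2\sqrt n$ and at least $\lambda n/2$ coordinates of $Z$ lie in $[\lambda,1/\lambda]$. Let $f$ be the characteristic function of $\xi_1$, and let $R=\delta'\sqrt n$. On this event, (F4) bounds the quantity in the lemma by
\begin{equation}\label{eq:esseen}
CR\int_{|s|\le1/R}\Phi(s)\,ds,\qquad\text{where }\Phi(s)=\prod_{j=1}^n|f(s\sigma(Z_j))| .
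\end{equation}
By Taylor's theorem, $|f(u)|\le e^{-u^2/4}$ for $|u|\le u_0=c/K^3$. So on the same event, $\Phi(s)\le\exp(-\lambda^3ns^2/8)$ for $|s|\le\lambda u_0$. This range contributes at most $C\lambda^{-3/2}\delta'$ to~\eqref{eq:esseen}. We fix $\beta$ to be a constant multiple of $\lambda^{-3/2}$, large enough that this contribution is at most $\beta\delta'/2$ and that $\beta\ge2$.

Next fix $s$ with $\lambda u_0\le|s|\le1/R$, if there is any. Note that $|s|\delta\le n^{-1/4}$. Let $\omega=|s|(\xi_1-\xi_2)$. As $1-|f|\ge(1-|f|^2)/2$,
\[
1-\E|f(s\sigma(Z_1))|\ge\tfrac12\E\left[1-\cos(\omega\sigma(Z_1))\right].
\]
By~\eqref{eq:mass}, $(\xi_1-\xi_2)/\sqrt2\in[\lambda,1/\lambda]$ w.p.\ at least $\lambda$. Condition on such a value. Then $1\preceq\omega$ and $\omega\delta\preceq n^{-1/4}$. For $0<\eta\le1$, consider the points $z\in[\lambda,1/\lambda]$ for which $\omega z$ is within $\eta$ of $2\pi\mathbb Z$. They are covered by at most $\omega/\lambda+2\preceq\omega$ intervals of radius $\eta/\omega$. Each interval contains $Z_1$ w.p.\ at most $\beta(\delta+\eta/\omega)$, so their total probability is $\preceq n^{-1/4}+\eta$. Take $\eta$ to be a fixed power of $1/\Lambda$ for which this total is at most $\lambda/2$. By~\eqref{eq:mass} for $Z_1$, we conclude that
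\[
1-\E|f(s\sigma(Z_1))|\ge\frac{\lambda^2}4(1-\cos\eta)\ge\Lambda^{-C}.
\]
By independence, $\E\Phi(s)\le\exp(-n/\Lambda^C)$. The expected contribution of this second range to~\eqref{eq:esseen} is therefore at most $C\exp(-n/\Lambda^C)$. By Markov's inequality, the contribution is at most $n^{-4}\le\beta\delta'/2$ except w.p.\ $Cn^4\exp(-n/\Lambda^C)$. Since $n\ge\Lambda^{C_0}$, the prefactor is absorbed by increasing $C$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $1\le l\le L$, $q=m_{l-1}$ and $0<\eps\le\theta$. Let $\mathcal X_l$ be the set of $x$ such that $\frac12\le\|\phi_j(x)\|\le2$ for all $0\le j<l$. W.p.\ at least $1-\exp(-q\eps^{-1/4}/2)$, the family $\{D_l(x):x\in\mathcal X_l\}$ has an $\eps$-cover of size at most $\exp(q\eps^{-3/4})$.
\end{lemma}
\begin{proof}
Call layer $j$ {\em narrow} if $n_j\le q\eps^{-1/2}$. If layer $l$ is narrow, take all $2^{n_l}$ patterns. Otherwise, choose $b<l$ with $n_b=q$, and let $k$ be the last narrow layer before $l$. Then $0\le b\le k<l$.

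{\em Case 1: $\prod_{k<j<l}n_j\le\eps^{-8}$.} Once the patterns of layers $k+1,\ldots,j-1$ are fixed, $W_j\phi_{j-1}(x)$ is a fixed linear function of $\phi_k(x)\in\reals^{n_k}$. By (F7), layers $k+1,\ldots,l-1$ have at most $\prod_{k<j<l}(n_j+1)^{n_k}\le\eps^{-16n_k}$ joint patterns. For each of them, the patterns of layer $l$ have an $\eps$-cover of size $\eps^{-Cn_k}$. The logarithm of the total size is at most $Cq\eps^{-1/2}\ln(1/\eps)\le q\eps^{-3/4}$.

{\em Case 2: $\prod_{k<j<l}n_j>\eps^{-8}$.} Put $p=q\eps^{-1/4}$ and $\nu=\exp(-\eps^{-1/8})$. Fix a Euclidean $\nu$-net $\mathcal N$ of the ball of radius $2$ in $\reals^q$, with $|\mathcal N|\le(5/\nu)^q\le\exp(2q\eps^{-1/8})$. For $u\in\reals^q$ define $F_b(u)=u$ and $F_j(u)=\sigma(W_jF_{j-1}(u))$ for $j>b$. We prove two estimates for a fixed $u\in\mathcal N$.

First, let $S_j=\{F_j(u')-F_j(u):\|u'-u\|\le\nu\}$, so that $\Gamma_p(S_b)\le2\sqrt p\,\nu$. For $b<j\le l$ we have $n_j\ge q$. By (F6) and lemma~\ref{lem:one}(2) with $I=[n_j]$, except w.p.\ $2Le^{-p}$, all these $j$ satisfy
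\[
\Gamma_p(S_j)\le2\Gamma_p(W_jS_{j-1})\le\Lambda^C\eps^{-1/8}\Gamma_p(S_{j-1})\le\eps^{-1}\Gamma_p(S_{j-1}).
\]
As $\eps^{-1/8}\ge(L+4)\ln(1/\eps)$, it follows that
\begin{equation}\label{eq:cell}
r(S_{l-1}),\ r(W_lS_{l-1})\le2\nu\eps^{-L}\le\eps^3 .
\end{equation}

Second, condition on the first $k$ layers and suppose that $F_k(u)\ne0$; otherwise $F_{l-1}(u)=0$. For $k\le j<l$, given the first $j$ layers, let $Y_j=\ip\xi{F_j(u)}/\|F_j(u)\|$, where $\xi$ is a row of $\Xi_{j+1}$. Put $\delta_k=1$ and $\delta_j=\max(\eps^2,\delta_{j-1}n_j^{-1/4})$. Trivially $Q(Y_k,\delta_k)\le\beta\delta_k$.

For $k<j<l$, the vector $F_j(u)$ is a positive multiple of $\sigma(Z)$, where $Z$ consists of $n_j$ independent copies of $Y_{j-1}$. Layer $j$ is not narrow, so $n_j^{-4}\le\eps^2$ and $n_j/\Lambda^C\ge p$. By lemma~\ref{lem:smooth} and induction, $F_j(u)\neq 0$ and $Q(Y_j,\delta_j)\le\beta\delta_j$, with failure probability at most $e^{-p}$ per layer. The assumption of case 2 gives $\delta_{l-1}=\eps^2$.

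Let $I_u$ be the set of coordinates of $W_lF_{l-1}(u)$ with modulus at most $\eps^2/(4\sqrt{n_l})$. If $\|F_{l-1}(u)\|\ge1/4$, each coordinate belongs to $I_u$ independently, w.p.\ at most $\beta\eps^2$. Then $\E e^{|I_u|}\le\exp(2\beta\eps^2n_l)$. Altogether, except w.p.\ $Le^{-p}$,
\begin{equation}\label{eq:ties}
\|F_{l-1}(u)\|\ge\tfrac14\quad\Longrightarrow\quad|I_u|\le2\beta\eps^2n_l+p .
\end{equation}

By a union bound, \eqref{eq:cell} and~\eqref{eq:ties} hold for all $u\in\mathcal N$ except w.p.\ $3L|\mathcal N|e^{-p}\le e^{-p/2}$. For each $u$, fix $I'_u\subset I_u$ of size $\min(|I_u|,\lceil p\rceil)$, and take all patterns that agree with the pattern of $W_lF_{l-1}(u)$ outside $I'_u$. This gives at most $|\mathcal N|2^{p+1}\le\exp(q\eps^{-3/4})$ patterns.

To see that they form a cover, let $x\in\mathcal X_l$ and choose $u\in\mathcal N$ within $\nu$ of $\phi_b(x)$. By~\eqref{eq:cell}, $\|F_{l-1}(u)\|\ge1/4$ and $\|W_l\phi_{l-1}(x)-W_lF_{l-1}(u)\|\le\eps^3$. So outside $I_u$, the patterns of these two vectors differ in at most $16\eps^2n_l$ places. By~\eqref{eq:ties}, one of our patterns differs from $D_l(x)$ in at most $(16+2\beta)\eps^2n_l\le\eps n_l$ places.
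\end{proof}

The next lemma is deterministic. The exponent hidden in its conclusion depends only on the exponents hidden in its assumptions.

\begin{lemma}\label{lem:gates}
Let $q\ge 1$, and let $S\subset\reals^n$ satisfy, for all $I\subset[n]$,
\begin{equation}\label{eq:regular}
r(P_IS)\preceq\frac{\psi_I}{\sqrt q}+\frac1{\sqrt n},\qquad w(P_IS)\preceq\psi_I .
\end{equation}
Let $\mathcal D$ be a family of patterns, each differing from a pattern $D_*$ in at most $\theta n$ places. Put $\eps_i=2^{-i}\theta$, and assume that for every $i\ge1$ the family has an $\eps_i$-cover of size at most $\exp(q\eps_i^{-3/4})$. Then
\[
w\left(\{(D-D_*)v:D\in\mathcal D,\ v\in S\}\right)\preceq\theta^{1/10}.
\]
\end{lemma}
\begin{proof}
Let $\pi_0D=D_*$, and let $\pi_iD$ be a nearest pattern to $D$ in the $i$'th cover. Then $\pi_iD=D$ once $\eps_in<1$, so $D-D_*=\sum_{i\ge1}(\pi_iD-\pi_{i-1}D)$. The $i$'th increment is a diagonal matrix with entries in $\{0,\pm1\}$, at most $3\eps_in$ of which are non-zero. Write $\psi_i=\psi(3\eps_i)$, and let $N_i$ be the number of possible $i$'th increments. Counting pairs of patterns, and counting sparse sign vectors, we get
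\[
\ln N_i\le2q\eps_i^{-3/4}\qquad\text{and}\qquad\ln N_i\le2n\psi_i^2 .
\]
If an increment $\chi$ has support $I$, then $\chi S$ and $P_IS$ have the same $r$ and the same $w$. So by (F5), the union $U_i$ of the sets $\chi S$ over all $i$'th increments satisfies
\[
w(U_i)\preceq\psi_i+\frac{\psi_i}{\sqrt q}\sqrt{\ln N_i}+\frac1{\sqrt n}\sqrt{\ln N_i}\preceq\psi_i\eps_i^{-3/8}\preceq\eps_i^{1/10}.
\]
Here we used the first bound on $N_i$ in the middle term and the second bound in the last term. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:stable}]
Let $\mathcal B$ be the open ball of radius $\Lambda/\sqrt d$ around $x_0$. Define
\begin{align*}
V_l&=\{J_l(x)u: x\in\mathcal B,\ \|u\|\le1/\sqrt d\}&&(0\le l\le L),\\
E_l&=\{(D_l(x)-D_l(x_0))W_lv: x\in\mathcal B,\ v\in V_{l-1}\}&&(1\le l\le L).
\end{align*}
Both sets are determined by the first $l$ layers. Writing $D_l(x)W_l=A_l+(D_l(x)-D_l(x_0))W_l$ and iterating, we get, for $x\in\mathcal B$ and $u\in V_0$,
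\begin{equation}\label{eq:expand}
V_l\subset A_lV_{l-1}+E_l,\qquad (J_l(x)-B_{0,l})u\in\sum_{j=1}^lB_{j,l}E_j .
\end{equation}
Splitting the segment from $x_0$ to $x$ into pieces on which all patterns are constant gives
\begin{equation}\label{eq:segment}
\phi_l(x)-\phi_l(x_0)\in\Lambda\operatorname{conv}(V_l).
\end{equation}

Outside a negligible event, all of the following conclusions hold:
\begin{itemize}
\item lemma~\ref{lem:forward};
\item lemma~\ref{lem:one}(2) for $W_l$ and $V_{l-1}$, with $p=m_{l-1}$ and with $p=n_l\psi(\theta)^2\ge m^{7/8}$, for all $l\le L$;
\item lemma~\ref{lem:many}(1) for $E_j$, and lemma~\ref{lem:many}(2) for $V_j$, for all $1\le j\le l\le L$;
\item lemma~\ref{lem:cover} for all $l\le L$ and all $\eps=2^{-i}\theta$, $i\ge1$.
\end{itemize}
Fix such hidden weights. We prove by induction on $l=1,\ldots,L$ that
\begin{enumerate}
\item[(i)] for all $x\in\mathcal B$, the patterns $D_l(x)$ and $D_l(x_0)$ differ in at most $\theta n_l$ places;
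\item[(ii)] $w(E_l)\le\theta^{1/20}$.
\end{enumerate}
These statements have no hidden constants, so the exponents hidden below do not grow with $l$.

We first show that if (i) and (ii) hold for layers $1,\ldots,j$, then
\begin{equation}\label{eq:V}
w(V_j)\preceq1,\qquad r(V_j)\preceq1/\sqrt{m_j}.
\end{equation}
This is clear for $j=0$. For $j\ge1$, \eqref{eq:expand} and lemmas~\ref{lem:forward} and~\ref{lem:many}(1) give
\[
w(V_j)\le\frac{\|B_{0,j}\|_F}{\sqrt d}+\sum_{i=1}^jw(B_{i,j}E_i)\preceq1 ,
\]
and likewise $w(V_i)\preceq1$ for $i<j$. Lemma~\ref{lem:one}(2) with $p=d$ gives $r(V_1)\le r(W_1V_0)\preceq1/\sqrt{m_1}$. For $2\le i\le j$, (i) and lemma~\ref{lem:one}(2) with $p=n_i\psi(\theta)^2$ give
\[
r(E_i)\le\max_{|I|\le\theta n_i}r(P_IW_iV_{i-1})\preceq\psi(\theta)r(V_{i-1})+\frac{w(V_{i-1})}{\sqrt{n_i}} .
\]
Together with~\eqref{eq:expand}, lemma~\ref{lem:many}(2) and the smallness of $\theta$, this yields
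\[
r(V_i)\le\left(1+\frac1\Lambda\right)r(V_{i-1})+\frac{\Lambda^C}{\sqrt{n_i}} .
\]
As $L\le\Lambda$, \eqref{eq:V} follows.

Now assume (i) and (ii) for all layers before $l$, and let $q=m_{l-1}$. By~\eqref{eq:V}, $\Gamma_q(V_{l-1})\preceq1$. So by lemma~\ref{lem:one}(2), the set $S=W_lV_{l-1}$ satisfies~\eqref{eq:regular}. In particular $r(S)\preceq m^{-1/2}$, and~\eqref{eq:segment} gives
\[
\|W_l\phi_{l-1}(x)-W_l\phi_{l-1}(x_0)\|\preceq m^{-1/2}\qquad\text{for all }x\in\mathcal B .
\]
Hence the fraction of coordinates that move by more than $m^{-1/4}/\sqrt{n_l}$ is $\preceq m^{-1/2}$. Every other neuron that changes its state is counted in lemma~\ref{lem:forward}(3). The total fraction is $\preceq\theta^2$, and is therefore at most $\theta$. This proves (i).

By~\eqref{eq:segment}, \eqref{eq:V} and lemma~\ref{lem:forward}(1), we have $\mathcal B\subset\mathcal X_l$. So lemma~\ref{lem:cover} provides the covers needed to apply lemma~\ref{lem:gates} to $\mathcal D=\{D_l(x):x\in\mathcal B\}$ and $D_*=D_l(x_0)$. We get $w(E_l)\preceq\theta^{1/10}$, which implies (ii) and completes the induction.

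It remains to expose $W_{L+1}$. The set $E=\sum_{j=1}^LB_{j,L}E_j$ has $w(E)\preceq\theta^{1/20}$. Apply lemma~\ref{lem:one}(2) to it, with $n=1$ and $p=\Lambda^2$. By~\eqref{eq:expand}, outside a negligible event,
\[
\sup_{x\in\mathcal B}\frac{\|g(x)-g_0\|}{\sqrt d}\le r(W_{L+1}E)\preceq\theta^{1/20}.
\]
Also, $g_0=B_{0,L}^\top W_{L+1}^\top$, and $\|B_{0,L}\|\le\sqrt d\,r(V_L)\preceq\sqrt{d/m}$ by~\eqref{eq:V}. By (F1) and lemma~\ref{lem:forward}(2), outside a negligible event,
\begin{equation}\label{eq:norm}
\|g_0\|=(1\pm3\Lambda^{-2})\sqrt d/\kappa .
\end{equation}
Since $\kappa\preceq1$, we get $\|g(x)-g_0\|\le\|g_0\|/\Lambda$ for all $x\in\mathcal B$. As $\mathcal B$ is open, the bound extends to $\partial h(x)$ by convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Lambda'=\Lambda^{C_1}$, where $C_1\ge2$ is an absolute constant chosen below, and let $\alpha=1/\Lambda'$. After multiplying $C_0$ by $C_1$, we can apply theorem~\ref{thm:stable}, lemma~\ref{lem:forward} and~\eqref{eq:norm} with $\Lambda'$ in place of $\Lambda$. They hold together except w.p.\ $e^{-\Lambda'}$. Put
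\[
\rho_0=\frac{|h(x_0)|}{\|g_0\|},\qquad H=\frac{h(x_0)}{\|\phi_L(x_0)\|},\qquad\text{so that}\quad\frac{\sqrt d\,\rho_0}{\kappa}=(1\pm\alpha)|H| .
\]
Given hidden layers for which $\phi_L(x_0)$ is spread, $H$ is a $K_1$-variable. Hence $|H|\le\Lambda^3$ except w.p.\ $e^{-\Lambda}/2$. Since $\kappa\le CK^2\le C\Lambda^2$, we can choose $C_1$ so that in this case
\begin{equation}\label{eq:room}
4\rho_0+\Lambda/\sqrt d<\Lambda'/\sqrt d .
\end{equation}
From now on we work on the intersection of these events, which has probability at least $1-e^{-\Lambda}$.

For $\|x-x_0\|<\Lambda'/\sqrt d$, integrating $g$ along the segment from $x_0$ to $x$ gives
\begin{equation}\label{eq:linear}
|h(x)-h(x_0)-\ip{g_0}{x-x_0}|\le\alpha\|g_0\|\|x-x_0\| .
\end{equation}
So no point closer to $x_0$ than $\rho_0/(1+\alpha)$ is adversarial.

A descent path of length $s<\Lambda'/\sqrt d$ stays in this ball, so every vector $v$ that it uses satisfies $\|v-g_0\|\le\alpha\|g_0\|$. This has two consequences. First, gradient flow moves at speed at least $(1-\alpha)\|g_0\|$, and so it reaches every such length. Second, $\ip{g_0}{v}/\|v\|\ge\sqrt{1-\alpha^2}\,\|g_0\|\ge(1-\alpha)\|g_0\|$. With~\eqref{eq:linear} this gives
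\[
yh(\gamma(s))\le\left(\rho_0-(1-2\alpha)s\right)\|g_0\| ,
\]
which is negative for $s>\rho_0/(1-2\alpha)$. Therefore
\[
\frac{\rho_0}{1+\alpha}\le\rho\le\frac{\rho_0}{1-2\alpha}.
\]
Part 1 follows from~\eqref{eq:room}, since $\rho\le2\rho_0$ and $\frac{1+\alpha}{1-2\alpha}\le1+\frac1\Lambda$.

We have also shown that $\bar\rho=(1\pm4\alpha)|H|$ except w.p.\ $e^{-\Lambda}$. The tail bound in part 2 follows from the sub-Gaussian tail of $H$. Multiplying $|G|$ by $1\pm4\alpha$ changes its distribution function by at most $C\alpha$. So by (F3), the distribution functions of $\bar\rho$ and $|G|$ differ by at most $C(\alpha+K^3m^{-1/4}+e^{-\Lambda})\le1/\Lambda$. \qed

\begin{proof}[Proof of corollary~\ref{cor:main}]
Here $K$ is fixed, so $\kappa=\Theta(1)$ by~\eqref{eq:mass}. Let $b=\|x_0\|_\infty/\|x_0\|$. By (F3), $\tau=O(m^{-1/4}+b)$, which is the bound that we use in case (c). Conditioning on all coordinates of $\xi$ except the one where $|x_0|$ is largest gives $\tau\le Q(\xi_1,m^{-1/4}/b)$. Using the first bound when $b\le m^{-1/8}$ and the second otherwise, we get for every $x_0$
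\[
\tau\le O(m^{-1/8})+Q(\xi_1,m^{-1/8}).
\]
This is $o(1)$ in case (a) and $O(m^{-1/8})$ in case (b). In all three cases $\Lambda=\min(m,1/\tau)^{1/C_0}$ tends to infinity. With $c=1/(9C_0)$, it eventually satisfies~\eqref{eq:ass}, and theorem~\ref{thm:main} applies.
\end{proof}

\section{Open Questions}

We did not optimize the exponent $c$ in the bound on the depth, and we do not know whether its best value depends on the weight law. We also do not know whether finite variance can replace sub-Gaussian tails. Finally, our results do not cover examples for which $\tau$ is large. With $\pm1$ weights and $x_0=e_1+e_2$, about half of the first layer sits exactly at the kink, and it would be interesting to find the limit law of $\rho$ in such cases.

\end{document}
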